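# A SHORT PROOF OF THE ERROR BOUND FOR LINEAR DISCRIMINANT ANALYSIS WITH SPARSE AND DENSE SIGNALS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wang, Ren and Mai (2025) showed that their sparse+dense linear discriminant analysis (SD-LDA) estimates the discriminant directions at the rate $\sqrt{p\log p/n}$. We give a short and elementary proof. One comparison of objective values reduces SD-LDA to classical LDA, and one least squares regression reduces classical LDA to scalar chi-square variables. The proof applies whenever $p/n$ stays below a constant smaller than one. This includes the regime $p\log p/n\to0$ in which the theorem is used, and there it also removes the logarithm from the rate. We show that a dimension condition, although not written in the original statement, is necessary: that statement is false for $p\ge n$.

*Key words and phrases:* Chi-square distribution, group Lasso, $\ell_2$ penalty, linear discriminant analysis.

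## 1. Introduction

Most extensions of linear discriminant analysis (LDA) to many predictors rely on sparsity; see, for example, Cai and Liu (2011), Shao et al. (2011) and Mai et al. (2019). Wang et al. (2025) instead allow each discriminant direction to be the sum of a sparse vector and a dense vector with small entries. Their method, SD-LDA, combines the loss of Mai et al. (2019) with a group version of the lava penalty of Chernozhukov et al. (2017). Their main theorem bounds its estimation error by a multiple of $\sqrt{p\log p/n}$, for $p$ predictors and $n$ observations.

However, that analysis is demanding. The dense component is eliminated first, which leaves a group Lasso problem involving random matrices such as $\hat\Sigma(\hat\Sigma+2\lambda_2I)^{-1}$. The authors report that these matrices required new bounds, and that having several directions added to the difficulty. We know of no other proof. Our comparison rests on the account in their Section 3, as their supplement was not available to us.

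We avoid these difficulties by leaving the dense component in the problem. Its first-order condition says exactly how far SD-LDA is from classical LDA. The group Lasso penalty can then be dropped, simply because it is nonnegative. For the remaining terms, it is enough to understand $\hat\Sigma^{-1}v$ for one vector $v$ at a time. We therefore need no subgradients, covering arguments, matrix concentration inequalities or theorems on extreme eigenvalues.

The ingredients are classical. Comparing objective values is the usual starting point for penalized estimators (Bühlmann and van de Geer, 2011). The law of $v^T\hat\Sigma^{-1}v$ is given in Theorem 3.2.12 of Muirhead (1982). Stochastic representations of the sample discriminant coefficients appear in Bodnar and Okhrin (2011) and Bodnar et al. (2017), and our Lemma 2, which we prove in full, is a form of these. Studying a random inverse through its action on single vectors is also familiar (Sankar et al., 2006). Our contribution is the reduction of the SD-LDA theorem to these facts.

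Section 2 describes the estimator and relates it to classical LDA. Section 3 states the error bound and explains the dimension condition, and Section 4 gives some consequences. All proofs are in the Supplementary Materials, which are included below.

## 2. Methodology

### 2.1 Background

We observe $n$ independent copies $(Y_i,X_i)$ of a pair $(Y,X)\in\{1,\ldots,K\}\times\mathbb R^p$ satisfying
$$X\mid Y=k\sim N(\mu_k,\Sigma),\qquad \Pr(Y=k)=\pi_k. \tag{2.1}$$
The discriminant directions are $\theta_k^*=\Sigma^{-1}(\mu_k-\mu_1)$ for $k=2,\ldots,K$. Let $n_k$ and $\hat\mu_k$ be the size and sample mean of class $k$, and put
$$m=n-K,\qquad \hat\Sigma=\frac1m\sum_{i=1}^n(X_i-\hat\mu_{Y_i})(X_i-\hat\mu_{Y_i})^T.$$

To treat all directions together, let $D$ and $\hat D$ be the $p\times(K-1)$ matrices with columns $\mu_k-\mu_1$ and $\hat\mu_k-\hat\mu_1$. The target is $\Theta^*=\Sigma^{-1}D$. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm.

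### 2.2 Estimation

For $p\times(K-1)$ matrices $\Theta$ and $\Delta$, define
$$L(\Theta)=\tfrac12\operatorname{tr}(\Theta^T\hat\Sigma\Theta)-\operatorname{tr}(\hat D^T\Theta),\qquad P(\Delta)=\sum_{j=1}^p\|\Delta_{j\cdot}\|_2,$$
where $\Delta_{j\cdot}$ is the $j$th row. Given $\lambda_1,\lambda_2>0$, the SD-LDA estimator is $\hat\Theta=(\hat\theta_2,\ldots,\hat\theta_K)=\hat B+\hat\Delta$, where $(\hat B,\hat\Delta)$ minimizes
$$F(B,\Delta)=L(B+\Delta)+\lambda_1P(\Delta)+\lambda_2\|B\|_F^2. \tag{2.2}$$
If $\hat\Sigma$ is invertible, the quadratic part of $F$ is positive definite, so there is exactly one minimizer.

Wang et al. (2025) state their theorem for a two-step form of the same estimator. With $Q=\hat\Sigma+2\lambda_2I$, minimizing (2.2) over $B$ gives $B=Q^{-1}(\hat D-\hat\Sigma\Delta)$. Substituting this and using $I-\hat\Sigma Q^{-1}=2\lambda_2Q^{-1}$ leaves, up to a constant,
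$$\lambda_2\operatorname{tr}(\Delta^T\hat\Sigma Q^{-1}\Delta)-2\lambda_2\operatorname{tr}(\hat D^TQ^{-1}\Delta)+\lambda_1P(\Delta).$$
These are their (2.14) and (2.15). We work only with (2.2).

### 2.3 Comparison with Classical LDA

The following deterministic inequality is all that we need to know about the optimization problem.

**Lemma 1.** *Suppose that $\hat\Sigma$ is invertible, and let $\tilde\Theta=\hat\Sigma^{-1}\hat D$ be the classical LDA estimator. For all $\lambda_1,\lambda_2>0$,*
$$\|\hat\Theta-\tilde\Theta\|_F\le2\lambda_2\|\hat\Sigma^{-1}\|_2\|\tilde\Theta\|_F. \tag{2.3}$$

When $\lambda_2=O(\sqrt{\log p/n})$ and $\tilde\Theta$ is bounded, the desired rate leaves room for a factor $\sqrt p$ in place of $\|\hat\Sigma^{-1}\|_2$. Hence it suffices to bound each column of $\hat\Sigma^{-1}$ separately.

## 3. Theory

We use the three assumptions of Wang et al. (2025), in which $u,U,w_1,c_1,c_2$ are constants:

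(A1) $\|\Sigma\|_2\le u$ and $\|\Sigma^{-1}\|_2\le U$;

(A2) $\max_k\|\mu_k-\mu_1\|_2\le w_1$;

(A3) $0<c_2<\pi_k<c_1<1$ for every $k$.

By (A3), $K<1/c_2$ is bounded. Fix any $\gamma\in(0,1)$. The positive constants $C$ and $c$, and those implied by $\lesssim$, may change from line to line. They depend only on $\gamma$, the constants in (A1)–(A3), and the constants in any $O(\cdot)$ hypothesis in force.

**Theorem 1.** *Assume (2.1), (A1)–(A3) and $2\le p\le\gamma n$. With probability at least $1-Ce^{-cp}$, simultaneously for all $\lambda_1,\lambda_2>0$,*
$$\|\hat\Theta-\Theta^*\|_F\lesssim\sqrt{\frac pn}+\lambda_2\Big(1+\frac p{\sqrt n}\Big). \tag{3.1}$$
*In particular, if $\lambda_2=O(\sqrt{\log p/n})$, then with probability at least $1-O(p^{-1})$,*
$$\max_k\|\hat\theta_k-\theta_k^*\|_2\lesssim\sqrt{\frac{p\log p}n}. \tag{3.2}$$
*If also $p\log p=O(n)$, the right side of (3.2) can be replaced by $\sqrt{p/n}$.*

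The bound (3.2) is Theorem 1 of Wang et al. (2025), without their requirement that $\lambda_1=O(\sqrt{\log p/n})$. Their statement displays no relation between $p$ and $n$, and they apply it when $p\log p/n\to0$. Our condition $p\le\gamma n$ covers that regime, and indeed every regime in which the right side of (3.2) stays bounded as $n\to\infty$. The next result shows that the condition cannot be deleted. It is not used in the proof of Theorem 1.

**Proposition 1.** *Let $K=2$, $\Sigma=I$, $p\ge n\ge3$ and $r=p-n+2$. Condition on labels with $n_1,n_2\ge1$. With probability at least $\Pr(\chi_r^2\ge r/2)$, for all $\lambda_1,\lambda_2>0$, every minimizer of (2.2) satisfies*
$$\|\hat\theta_2\|_2\ge\frac1{\lambda_2}\sqrt{\frac r{2n}}. \tag{3.3}$$

The probability here is bounded away from zero, and it tends to one as $r\to\infty$. Since $\|\theta_2^*\|_2\le w_1$, the admissible choice $\lambda_2=1/p$ gives an error of at least $p/\sqrt n-w_1$. This contradicts (3.2) along every sequence with $p\ge n\to\infty$, so Theorem 1 does not extend to $\gamma=1$.

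Taking $\lambda_2$ of exact order $\sqrt{\log p/n}$ does not rescue the unrestricted statement. For $p=2n$, the error is then at least of order $\sqrt{n/\log n}$, whereas (3.2) would bound it by a multiple of $\sqrt{\log n}$.

## 4. Discussion

The proof of Lemma 1 uses only that $P\ge0$ and $P(0)=0$. Theorem 1 therefore holds for global minimizers under any such penalty, including the group SCAD and group MCP penalties mentioned by Wang et al. (2025). Because the event in (3.1) does not depend on the tuning parameters, they may also be chosen by cross-validation, provided that the candidates for $\lambda_2$ are $O(\sqrt{\log p/n})$.

The proof also shows that the rate is inherited from classical LDA and makes no use of the sparse+dense structure. By Proposition 1, a consistency result for dimensions such as $p=2n$ would need a much larger $\lambda_2$.

## Supplementary Materials

### S1. Proof of Lemma 1

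The function $F$ is differentiable in $B$, so any minimizer satisfies
$$\hat\Sigma\hat\Theta-\hat D+2\lambda_2\hat B=0. \tag{S.1}$$
Thus $\hat\Theta-\tilde\Theta=-2\lambda_2\hat\Sigma^{-1}\hat B$. Since $\tilde\Theta$ minimizes $L$ and $P\ge0$,
$$L(\tilde\Theta)+\lambda_2\|\hat B\|_F^2\le F(\hat B,\hat\Delta)\le F(\tilde\Theta,0)=L(\tilde\Theta)+\lambda_2\|\tilde\Theta\|_F^2.$$
Hence $\|\hat B\|_F\le\|\tilde\Theta\|_F$, and (2.3) follows. $\square$

### S2. Proof of Theorem 1

Let $W=Z^TZ$, where $Z$ is an $m\times p$ matrix of independent $N(0,1)$ variables. It is almost surely invertible when $p\le m$. We use three textbook facts.

(F1) Given labels with all $n_k\ge1$, we have $\hat\mu_k\sim N(\mu_k,\Sigma/n_k)$. The matrix $\hat\Sigma$ is independent of these means and is distributed as $\Sigma^{1/2}W\Sigma^{1/2}/m$ (Muirhead, 1982, Chapter 3).

(F2) For $0<t<1$, $\Pr(|\chi_r^2/r-1|>t)\le2e^{-rt^2/8}$ (Wainwright, 2019, Example 2.11).

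(F3) For $t>0$, $\Pr(n_k/n\le\pi_k-t)\le e^{-2nt^2}$ (Hoeffding, 1963).

**Lemma 2.** *Let $2\le p\le m$, and let $v$ be a fixed unit vector. Then*
$$\|mW^{-1}v-v\|_2^2=\Big(\frac m{\xi_1}-1\Big)^2+\Big(\frac m{\xi_1}\Big)^2\frac{\xi_3}{\xi_2}, \tag{S.2}$$
*where $\xi_1\sim\chi^2_{m-p+1}$, $\xi_2\sim\chi^2_{m-p+2}$ and $\xi_3\sim\chi^2_{p-1}$.*

*Proof.* By rotational invariance, take $v=e_1$, the first coordinate vector. Write $Z=(z,Z_1)$ and $W_1=Z_1^TZ_1$. Regress $z$ on $Z_1$, with coefficient $b=W_1^{-1}Z_1^Tz$ and residual $\eta=z-Z_1b$. Given $Z_1$, the residual is the projection of $z$ onto a subspace of dimension $m-p+1$, so $\xi_1=\|\eta\|_2^2\sim\chi^2_{m-p+1}$. As $Z_1^T\eta=0$ and $z^T\eta=\xi_1$,
$$W\begin{pmatrix}1\\-b\end{pmatrix}=Z^T\eta=\xi_1e_1,\qquad\text{so}\qquad W^{-1}e_1=\frac1{\xi_1}\begin{pmatrix}1\\-b\end{pmatrix}.$$
This gives (S.2) with $\|b\|_2^2$ in place of $\xi_3/\xi_2$. The first coordinate also shows that
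$$1/(v^TW^{-1}v)\sim\chi^2_{m-p+1}\quad\text{for every fixed unit vector }v, \tag{S.3}$$
which holds trivially for $p=1$ as well.

Given $Z_1$, the vector $g=W_1^{1/2}b$ is $N(0,I_{p-1})$, so it is independent of $Z_1$. Put $\xi_3=\|g\|_2^2$ and $\xi_2=\|g\|_2^2/(g^TW_1^{-1}g)$, so that $\|b\|_2^2=\xi_3/\xi_2$. Then $\xi_3\sim\chi^2_{p-1}$, and (S.3) applied to $W_1$, conditionally on $g$, gives $\xi_2\sim\chi^2_{m-p+2}$. $\square$

*Proof of Theorem 1.* Put $\varepsilon=\sqrt{p/n}<1$. Call an event *likely* if it has probability at least $1-Ce^{-cp}$. By the union bound, an intersection of $O(p)$ likely events with common constants is likely. We may assume that $n\ge2K/(1-\gamma)$, since otherwise $p$ is bounded and the claim is void for large $C$. Then $m-p\ge(1-\gamma)n/2$.

*The means.* By (F3) and (A3), it is likely that $n_k\ge c_2n/2$ for all $k$. Condition on any such labels. By (F1), $\|\hat\mu_k-\mu_k\|_2^2$ is at most $u/n_k$ times a $\chi_p^2$ variable, and $\chi_p^2\le2p$ is likely by (F2). With (A2), it is therefore likely that
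$$\|\hat D-D\|_F\lesssim\varepsilon,\qquad\|\hat D\|_F\lesssim1. \tag{S.4}$$

*One vector.* In Lemma 2, the degrees of freedom of $\xi_1$ and $\xi_2$ lie between $m-p\gtrsim n$ and $m$. By (F2) with $t=\varepsilon/2$, it is likely that
$$\xi_i\gtrsim n,\qquad|\xi_i-m|\le p+n\varepsilon\le2n\varepsilon\qquad(i=1,2).$$
It is also likely that $\xi_3\le2p$. On these events, (S.2) is $\lesssim\varepsilon^2$. By (F1), the matrix $E=\hat\Sigma^{-1}-\Sigma^{-1}$ is distributed as $\Sigma^{-1/2}(mW^{-1}-I)\Sigma^{-1/2}$. So by (A1), for each fixed $v\in\mathbb R^p$ it is likely that
$$\|Ev\|_2\lesssim\varepsilon\|v\|_2, \tag{S.5}$$
with constants that do not depend on $v$.

*Conclusion.* Apply (S.5) to the $p$ coordinate vectors and to the $K-1$ columns of $\hat D$. The latter is allowed because $\hat D$ is independent of $E$. Together with (S.4), it is likely that
$$\|\hat\Sigma^{-1}\|_2\le U+\|E\|_F\lesssim1+\sqrt p\,\varepsilon$$
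and
$$\|\tilde\Theta-\Theta^*\|_F=\|E\hat D+\Sigma^{-1}(\hat D-D)\|_F\lesssim\varepsilon.$$
This event does not involve $\lambda_1$ or $\lambda_2$. On it, $\|\tilde\Theta\|_F\lesssim1$, because $\|\Theta^*\|_F\le\sqrt K\,Uw_1$. Lemma 1 and the triangle inequality now give (3.1).

The bound (3.2) follows from $1+p/\sqrt n\le2\sqrt p$ and $e^{-cp}=O(p^{-1})$. For the last assertion, note that $\lambda_2\lesssim\varepsilon$ and $\lambda_2p/\sqrt n\lesssim\varepsilon\sqrt{p\log p/n}$. $\square$

### S3. Proof of Proposition 1

Since $K=2$, the matrices $\hat D$, $\hat B$ and $\hat\Theta=\hat\theta_2$ are vectors. Let $\Pi$ be the orthogonal projection onto the null space of $\hat\Sigma$, which almost surely has dimension $r$. The inequality $F(\hat B,\hat\Delta)\le F(\hat\Theta,0)$ gives $\|\hat B\|_2\le\|\hat\theta_2\|_2$. Equation (S.1) does not require invertibility, and applying $\Pi$ to it yields
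$$\|\Pi\hat D\|_2=2\lambda_2\|\Pi\hat B\|_2\le2\lambda_2\|\hat\theta_2\|_2.$$
By (F1), given $\hat\Sigma$ we have $\hat D\sim N(D,\sigma^2I)$, where $\sigma^2=1/n_1+1/n_2\ge4/n$. Hence $\|\Pi\hat D\|_2^2/\sigma^2$ is a noncentral chi-square variable with $r$ degrees of freedom, and it stochastically dominates $\chi_r^2$. With the stated probability, $\|\Pi\hat D\|_2^2\ge2r/n$, which gives (3.3). $\square$

The counterexamples in Section 3 include cases in which the minimizer exists. Take $\mu_1=\mu_2$, $\pi_1=1/2$ and $\lambda_1=4\sqrt{\log p/n}$. Since $n\sigma^2\to4$ in probability, a Gaussian union bound gives $\|\hat D\|_\infty<\lambda_1$ with probability tending to one. On that event,
$$F(B,\Delta)\ge\lambda_2\|B\|_2^2-\hat D^TB+(\lambda_1-\|\hat D\|_\infty)\|\Delta\|_1,$$
so $F$ is coercive and attains its minimum.
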